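# Near-Tight Lower Bounds on the Size of Linear Programming Invariants for Contract Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf, Besselink and Johansson verify linear assume/guarantee contracts by $k$-induction, using linear programs that grow with the induction depth. A good invariant set can replace a deep induction, and auxiliary variables can shorten its description exponentially. We bound the possible savings for systems of order $n$ and spectral radius at most $1-\delta$. Whenever $n$ exceeds a fixed power of $\log(n/\delta)$, we construct a system with no input and one initial state whose output satisfies $|y|\le1$, yet every invariant proving $|y|\le2$ needs $n/(\delta\,\mathrm{polylog}(n/\delta))$ linear inequalities. The invariant may be any finite union of projections of polyhedra. Plain induction needs only $O(n/\delta)$ inequalities, so in this range it is worst-case optimal up to a polylogarithmic factor. The bound is unconditional and extends to second-order cone constraints. We also locate, for random oscillator banks, the conservatism at which small invariants appear: it is $\sqrt n$ up to factors polylogarithmic in $n/\delta$.

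## I. Introduction

A contract for a control system constrains its trajectories at infinitely many times. Verification by linear programming (LP) compresses these constraints into a finite inductive argument. When the system is lightly damped, the known arguments can be long. This paper shows that in the worst case no choice of invariant set shortens them substantially.

### A. Background and Related Work

Sharf, Besselink and Johansson [1] verify contracts for linear time-invariant (LTI) systems by $k$-induction [2], and reduce perturbed systems to unperturbed ones. Their inductive program restricts the state to an invariant set. Since suitable sets are hard to describe, they take the whole state space and rely on the induction hypotheses. It is natural to ask how much this choice loses.

For a system without input, the necessary depth is the determination index of the maximal output admissible set [3]. Computable upper bounds on it appear in [4]. Lower bounds for invariant polytopes and cones come from eigenvalue regions of stochastic matrices [5] and from positive realization theory [6], [7]. The argument closest to ours is that of Czaja, Jaming and Matolcsi [7], who factor a Hankel matrix and count its zeros.

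These lower bounds count facets or extreme rays, which need not reflect the size of a linear program. Ben-Tal and Nemirovski [8] approximate a disc to accuracy $\delta$ using $O(\log(1/\delta))$ inequalities and auxiliary variables, whereas $\Omega(\delta^{-1/2})$ edges are necessary. Thus the standard hard example, a damped rotation, has very small LP invariants.

Descriptions with auxiliary variables are the subject of extension complexity. We use Yannakakis' factorization method [9], in its forms for nested sets [10] and for cones [11]. We combine it with the hyperplane separation technique, see [12]. Semidefinite descriptions with small blocks were studied in [13].

Two geometric results are close to ours. Kwan, Sauermann and Zhao [14] construct polytopes with at most $T$ vertices, dimension $T^{o(1)}$ and extension complexity $T^{1-o(1)}$. Litvak, Rudelson and Tomczak-Jaegermann [15] construct convex bodies in $\mathbb R^n$ that small extensions cannot approximate much better than within $\sqrt n$. Our setting is more rigid, since the points and the inequalities must both be orbits of a single stable matrix.

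### B. Contributions

We study *certificates*, a class of sets that includes invariants and the feasible sets of successful induction steps. Finite unions and auxiliary variables are allowed. Consider systems of order at most $n$ and spectral radius at most $1-\delta$, with no input, one initial state, and a scalar output satisfying $|y|\le1$. The task is to certify $|y|\le g$ for a given $g\ge1$.

Our main result (Theorem 3) gives the following for fixed $g$ and large $\ell=\log(n/\delta)$. If $n$ is at least a sufficiently large multiple of $\ell^3\log^4\ell$, then the worst-case size of the smallest LP certificate is between
$$\Omega\Big(\frac{n}{\delta\,\ell^5\log^6\ell}\Big)\quad\text{and}\quad O\Big(\frac n\delta\Big).$$
The upper bound is attained by the induction of [1] at a suitable depth, with no invariant set at all.

The hard systems have random frequencies, and the lower bound holds for them with high probability (Theorem 2). It tolerates growing $g$ and linear matrix inequalities with small blocks. The proof combines factorization with the upper restricted isometry estimate for random Fourier samples [16]–[18].

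Section II defines certificates. Sections III and IV prove the upper and lower bounds, and Section V gives examples.

*Notation.* Logarithms are natural unless a base is shown, and $0<\delta<1$ throughout. The constants $c,c_0,K,K_0,K_1$ are positive and absolute. For matrices, $\langle F,Z\rangle=\sum_{s,t}F_{st}Z_{st}$ and $\mathrm m(Z)=\sum_{s,t}Z_{st}$. We write $P\succeq0$ if $P$ is real, symmetric and positive semidefinite. Vectors in $\mathbb R^T$ are indexed by $0,\dots,T-1$, and $\hat u(\theta)=\sum_su_se^{\mathrm is\theta}$.

## II. Background

This section recalls the test of [1] and defines the class of proofs with which we compare it.

### A. Contracts and $k$-Induction

Consider the system
$$x(0)\in\mathcal X_0\neq\emptyset,\qquad x(t+1)=Ax(t)+Bd(t),\qquad y(t)=Cx(t)+Dd(t).\tag{1}$$
An LTI contract of depth $m$ assumes fixed linear inequalities on every window $d(t),\dots,d(t+m)$. We consider two-sided guarantees
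$$\underline{\mathfrak g}\le e(t)\le\overline{\mathfrak g},\qquad e(t)=\sum_{r=0}^m\mathfrak G^r\begin{bmatrix}d(t+r)\\y(t+r)\end{bmatrix}.\tag{2}$$
As in [1], the assumptions are taken to be extendable: an input that satisfies them on a finite horizon can be continued forever.

*Plain induction of depth $L$* checks two statements about admissible inputs:

- **Base:** trajectories starting in $\mathcal X_0$ satisfy (2) for $0\le t<L$.
- **Step:** a trajectory starting anywhere that satisfies (2) for $0\le t<L$ also satisfies it for $t=L$.

This is Algorithm 1 of [1], with $L=\iota-m+1$. Our lower bounds already hold in the following special case.

**Definition 1.** The class $\mathcal S(n,\delta)$ consists of the systems
$$x(0)=x_0,\qquad x(t+1)=Ax(t),\qquad y(t)=Cx(t)\in\mathbb R$$
of order at most $n$ and spectral radius at most $1-\delta$, for which $|y(t)|\le1$ at all times. The contract $\mathcal C_g$ has no assumptions and guarantees $|y(t)|\le g$.

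Every such system satisfies $\mathcal C_1$, so $g$ measures the conservatism granted to the verifier.

### B. Certificates

**Definition 2.** A *piece* is a non-empty set
$$\{x:\ \exists\xi\ \text{ such that }\ \mathcal E(x,\xi)=0,\ \ \mathcal L_i(x,\xi)\succeq0\ \text{ for all }i\},$$
where $\mathcal E$ is affine and the $\mathcal L_i$ are finitely many affine maps into symmetric $\kappa_i\times\kappa_i$ matrices. The *size* of this description is $1+\sum_i\kappa_i^2$. It has *block size at most $\kappa$* if all $\kappa_i\le\kappa$, and is an *LP piece* if all $\kappa_i=1$.

The size of an LP piece is its number of inequalities plus one. Equalities and auxiliary variables are free, and coefficients may be arbitrary real numbers. A second-order cone constraint in dimension $p$ can be written using $O(p)$ blocks of size two.

**Definition 3.** A state $x$ is *$g$-safe* if $|CA^tx|\le g$ for all $t\ge0$. A *certificate* for $\mathcal C_g$ is a finite collection of pieces whose union contains the trajectory $x(0),x(1),\dots$ and consists of $g$-safe states. Its size is the sum of the sizes of its pieces.

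An $A$-invariant finite union of pieces that contains $x_0$ and lies in $\{|Cx|\le g\}$ is a certificate. The next proposition covers inductions that use both an invariant set and a strengthened hypothesis.

**Proposition 1.** *Let $p,L\ge0$ be integers. Let $\mathcal X,\mathcal I$ be pieces with $x(p)\in\mathcal X$, $A\mathcal X\subseteq\mathcal X$ and $\mathcal I\subseteq\{|Cx|\le g\}$. Put*
$$\mathcal K=\{x\in\mathcal X:\ A^tx\in\mathcal I\ \text{ for }0\le t<L\}.$$
*If $x(t)\in\mathcal I$ for $t<p+L$ and $A^L\mathcal K\subseteq\mathcal I$, then $\mathcal K$ and the singletons $\{x(t)\}$, $t<p$, form a certificate.*

*Proof.* The hypotheses give $x(p)\in\mathcal K$, $A\mathcal K\subseteq\mathcal K$ and $\mathcal K\subseteq\mathcal I$. Hence $\mathcal K$ consists of $g$-safe states and contains $x(t)$ for $t\ge p$. The earlier states lie in $\mathcal I$, so they are $g$-safe as well. ∎

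Here $\mathcal K$ is the feasible set of the induction step. For LP pieces, the certificate's size is $p+1$ plus the number of inequalities in that step.

## III. Upper Bounds

We first record what plain induction achieves. The following lemma is a discrete form of the infinite–finite range inequalities for exponential sums [19].

**Lemma 1.** *Let $A\in\mathbb R^{n\times n}$ have spectral radius at most $1-\delta$, let $h(t)=a^\top A^tx$, and let $0<\epsilon\le1$. For every integer $L\ge(4n+2\log(1/\epsilon))/\delta$,*
$$|h(L)|\le\epsilon\max_{t<L}|h(t)|.$$

*Proof.* Put $\rho=1-\delta$ and $R=(3+\rho)/(1+3\rho)$. Then
$$\rho R<1,\qquad \frac{R-\rho}{1-\rho R}=3,\qquad \log R\ge1-\frac1R\ge\frac\delta2.$$
Write $H(z)=\sum_th(t)z^t=P(z)/\prod_j(1-\lambda_jz)$, where the $\lambda_j$ are the eigenvalues of $A$ and $\deg P<n$.

The function $\tilde H(z)=P(z)/\prod_j(z-\bar\lambda_j)$ has the same modulus as $H$ on $|z|=1$. It is analytic for $|z|>\rho$ and vanishes at infinity, so its mean square on $|z|=R$ is at most that on $|z|=1$. On $|z|=R$ we have $|z-\bar\lambda_j|\le3|1-\lambda_jz|$. Parseval's identity gives
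$$\sum_tR^{2t}h(t)^2\le9^n\sum_th(t)^2.\tag{3}$$
By the choice of $L$, we have $9^nR^{-2L}\le6^{-n}\epsilon^2$. Thus the times $t\ge L$ carry at most half of $\sum_th(t)^2$, and this sum is at most $2L\max_{t<L}h(t)^2$.

As $x$ varies, the sequences $R^th(t)$ form a subspace of square-summable sequences of dimension at most $n$. Let $\pi_t$ be the squared norm of evaluation at $t$ on this subspace. An orthonormal basis shows that $\sum_t\pi_t\le n$. The subspace is invariant under the left shift, which is a contraction, so $\pi_{t+1}\le\pi_t$. Hence $\pi_L\le n/L$, and (3) yields
$$h(L)^2\le2n6^{-n}\epsilon^2\max_{t<L}h(t)^2\le\epsilon^2\max_{t<L}h(t)^2.\qquad∎$$

**Theorem 1.** *Let (1) have order $n$ and spectral radius at most $1-\delta$. Put $W=\overline{\mathfrak g}-\underline{\mathfrak g}$ and let $0<\epsilon\le1/2$. Suppose all trajectories from $\mathcal X_0$ with admissible inputs satisfy $\underline{\mathfrak g}+\epsilon W\le e(t)\le\overline{\mathfrak g}-\epsilon W$. Then plain induction succeeds at every depth $L\ge(4n+2\log(1/\epsilon))/\delta$.*

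*Proof.* The base holds by hypothesis. Take a trajectory from an arbitrary state $x$ that satisfies (2) for $t<L$. Extend its input, and apply the same input from some $\bar x\in\mathcal X_0$ to obtain $\bar e$. Each difference $e_i(t)-\bar e_i(t)$ has the form $a^\top A^t(x-\bar x)$, and has modulus at most $W_i$ for $t<L$. By Lemma 1, its modulus at $t=L$ is at most $\epsilon W_i$. The margin of $\bar e$ now gives (2) at $t=L$. ∎

We will use the following theorem of [8]. For $0<\epsilon\le1$, there is an LP piece of size $O(p\log(2/\epsilon))$ that lies between the Euclidean unit ball of $\mathbb R^p$ and its dilation by $1+\epsilon$.

**Proposition 2.** *Every system in $\mathcal S(n,\delta)$ has an LP certificate for $\mathcal C_g$ of size at most*

1. *$2\lceil4n/\delta\rceil+1$ if $g\ge1$, obtained by plain induction;*
2. *$5^n+1$ if $g\ge2$;*
3. *$O(n)$ if $g\ge2\sqrt n$.*

*Proof.* The first claim follows from Lemma 1 with $\epsilon=1$ and Proposition 1.

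For the others, let $O$ be the closed convex hull of the points $\pm x(t)$. It is the unit ball of a norm on its span, and all its points are $1$-safe. It has a $1/2$-net of at most $5^n$ points in this norm. The convex hull $V$ of the net satisfies $O\subseteq V+O/2$, so $O\subseteq2V\subseteq2O$. The set $2V$ is described by one nonnegative weight for each net point, which proves the second claim.

John's theorem gives an ellipsoid between $O$ and $\sqrt n\,O$. Applying [8] to it with $\epsilon=1$ proves the third claim. ∎

The last two certificates need not be invariant. Their role is to delimit the range in which a large lower bound for certificates is possible.

## IV. Lower Bounds

A certificate factors the Hankel matrices $[g\pm y(s+t)]$ into nonnegative terms. We choose a system for which no single term can correlate much with the output, so that many terms are needed.

### A. A Random Family of Systems

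Fix integers $q\ge3$ and $J\ge1$, and put
$$T=\Big\lfloor\frac J{4\delta}\Big\rfloor,\qquad\gamma=3\sqrt{q\log T},\qquad\Lambda=\log T\,\log^2q.$$
We assume $T\ge12$, so that $\Lambda\ge1$. Draw $\theta_1,\dots,\theta_q,\phi_1,\dots,\phi_q$ independently and uniformly from $[0,2\pi)$. The system $\Sigma(q,J,\delta)$ has states $x_{j,i}\in\mathbb C\cong\mathbb R^2$, for $1\le j\le q$ and $1\le i\le J$, and is governed by
$$x_{j,i}(t+1)=e^{\mathrm i\theta_j}\big((1-\delta)x_{j,i}(t)+\delta x_{j,i-1}(t)\big),\qquad y=\frac1\gamma\,\mathrm{Re}\sum_{j,i}x_{j,i}.$$
Here $x_{j,0}\equiv0$, $x_{j,1}(0)=e^{\mathrm i\phi_j}$, and all other states start at zero. The order is $2qJ$ and the spectral radius is $1-\delta$. Solving the recursion gives
$$y(t)=\frac{w(t)f(t)}\gamma,\qquad f(t)=\sum_{j=1}^q\cos(\theta_jt+\phi_j),\qquad w(t)=\Pr[\mathrm{Bin}(t,\delta)<J].$$
Define the $T\times T$ matrices $F=[f(s+t)]$ and $Y=[y(s+t)]$.

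**Lemma 2.** *With probability at least $1-11/T$, the following three statements hold.*

1. *$|y(t)|\le1$ for all $t\ge0$.*
2. *$\langle F,Y\rangle\ge qT^2/(8\gamma)$.*
3. *For all $u,v\in\mathbb R^T$,*
$$(u^\top Fv)^2\le K_0^2\,\|u\|_1\|v\|_1\big(q\|u\|_\infty+\Lambda\|u\|_1\big)\big(q\|v\|_\infty+\Lambda\|v\|_1\big).\tag{4}$$

*Proof.* Markov's inequality gives $w(t)\ge1-t\delta/J\ge1/2$ for $t\le2T$. The waiting time for $J$ successes has mean $J/\delta\le8T$, so Markov's inequality also gives $w(t)\le8T/t$.

*First statement.* By Hoeffding's inequality,
$$\Pr\Big[|f(t)|>2\sqrt{q\log(t+T+1)}\Big]\le\frac2{(t+T+1)^2}.$$
These probabilities sum to at most $2/T$. Suppose none of the events occurs, and put $r=\max\{1,t/(8T)\}$. Then $t+T+1\le10Tr\le T^{2r}$, so $|f(t)|\le\gamma\sqrt r$. Since $w(t)\le1/r$, we get $|y(t)|\le1$.

*Second statement.* For $t\ne t'$, the pair $(\theta_jt+\phi_j,\theta_jt'+\phi_j)$ is uniform on the two-dimensional torus. Hence the variables $f(t)$ are pairwise independent. They satisfy $\mathbb Ef(t)^2=q/2$ and $\mathbb Ef(t)^4\le3q^2/4$.

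The quantity $\langle F,F\rangle/T^2$ is an average of the $f(t)^2$ with weights at most $1/T$. Its mean is $q/2$ and its variance is at most $q^2/(2T)$. By Chebyshev's inequality it is at least $q/4$, except with probability $8/T$. Finally, $\langle F,Y\rangle\ge\langle F,F\rangle/(2\gamma)$ because $w\ge1/2$ on $[0,2T]$.

*Third statement.* We have
$$u^\top Fv=\mathrm{Re}\sum_je^{\mathrm i\phi_j}\hat u(\theta_j)\hat v(\theta_j).$$
Lemma 5 in the appendix shows that, except with probability $1/T$,
$$\sum_j|\hat u(\theta_j)|^2\le K_0\big(q\|u\|_2^2+\Lambda\|u\|_1^2\big)\qquad\text{for all }u\in\mathbb R^T.\tag{5}$$
The Cauchy–Schwarz inequality and $\|u\|_2^2\le\|u\|_\infty\|u\|_1$ give (4). ∎

The last step resembles the level-one Fourier estimates for rectangles in communication complexity. The sampling bound (5) takes the place of independence.

### B. Factorization and Correlation

Call a $T\times T$ matrix $Z$ a *block of order $\kappa$* if $Z_{st}=\mathrm{tr}(P_sQ_t)$ for some $\kappa\times\kappa$ matrices $P_s,Q_t\succeq0$. Blocks are entrywise nonnegative. Those of order one are the matrices $uv^\top$ with $u,v\ge0$. The next lemma adapts the factorization argument of [9]–[11].

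**Lemma 3.** *Suppose $\mathcal C_g$ has a certificate of size $N$ and block size at most $\kappa$. Then each of the matrices $S^\pm=[g\pm y(s+t)]_{s,t<T}$ is a sum of blocks of orders $\kappa_i\le\kappa$, with $\sum_i\kappa_i^2\le N$.*

*Proof.* Fix a piece. Let $\mathcal F$ be its feasible set in the variables $z=(x,\xi)$, let $\mathcal A$ be the affine hull of $\mathcal F$, and let $z_0$ be a relative interior point.

If $\mathcal L_i(z_0)v=0$, then the affine function $v^\top\mathcal L_i(z)v$ is nonnegative on $\mathcal F$ and vanishes at $z_0$. It therefore vanishes on $\mathcal F$. Thus $\mathcal L_i(z)v=0$ on $\mathcal F$, and hence on $\mathcal A$. Compressing each $\mathcal L_i$ to the range of $\mathcal L_i(z_0)$ gives a strictly feasible description of $\mathcal F$ within $\mathcal A$.

The affine function $g\pm CA^tx$ is nonnegative on $\mathcal F$, since the piece is $g$-safe. Semidefinite duality gives $Q^\pm_{i,t}\succeq0$ and $b_t^\pm\ge0$ such that
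$$g\pm CA^tx=b_t^\pm+\sum_i\mathrm{tr}\big(\mathcal L_i(z)Q^\pm_{i,t}\big)\qquad\text{on }\mathcal A.$$

Assign each $s<T$ to one piece containing $x(s)$, and choose a feasible $z_s=(x(s),\xi_s)$. Put $P_{i,s}=\mathcal L_i(z_s)$ for the constraints of that piece, and $P_{i,s}=0$ for those of all other pieces. The terms $b_t^\pm$ contribute one further block of order one for each piece. Since $CA^tx(s)=y(s+t)$, these blocks sum to $S^\pm$. ∎

**Lemma 4.** *Assume (4), and let $Z$ be a block of order $\kappa$ with entries at most $2g$. Then*
$$|\langle F,Z\rangle|\le K_0\big(\kappa\Lambda\,\mathrm m(Z)+2\kappa^2gqT\big).\tag{6}$$
*If $\kappa=1$ and $q\le T$, then also*
$$|\langle F,Z\rangle|\le K_0\Big(\Lambda\,\mathrm m(Z)+\sqrt{6gq\Lambda T\,\mathrm m(Z)}\Big).\tag{7}$$

*Proof.* Assume $Z\ne0$, and compress all matrices to the range of $\sum_sP_s$. The substitution $P_s\mapsto GP_sG^\top$, $Q_t\mapsto G^{-\top}Q_tG^{-1}$ preserves $Z$. We may therefore assume
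$$\sum_sP_s=I,\qquad\sum_tQ_t=\mathrm{diag}(\sigma_\alpha),\qquad\text{so that}\quad\sum_\alpha\sigma_\alpha=\mathrm m(Z).$$
The column and row sums of $Z$ are at most $2gT$. That is,
$$\mathrm{tr}\,Q_t\le2gT,\qquad\sum_\alpha\sigma_\alpha(P_s)_{\alpha\alpha}\le2gT.$$

Fix $\alpha,\beta$, and let $u_s=(P_s)_{\alpha\beta}$ and $v_t=(Q_t)_{\alpha\beta}$. Every $P\succeq0$ satisfies $|P_{\alpha\beta}|\le\sqrt{P_{\alpha\alpha}P_{\beta\beta}}$. Together with the Cauchy–Schwarz inequality, this gives
$$\|u\|_1\le1,\quad\|v\|_1\le\sqrt{\sigma_\alpha\sigma_\beta},\quad\|u\|_\infty\|v\|_1\le2gT,\quad\|u\|_1\|v\|_\infty\le2gT.$$
In (4), move $\|v\|_1$ into the first bracket and $\|u\|_1$ into the second. We obtain
$$|u^\top Fv|\le K_0\big(2gqT+\Lambda\sqrt{\sigma_\alpha\sigma_\beta}\big).$$
Summing over $\alpha,\beta$ and using $(\sum_\alpha\sqrt{\sigma_\alpha})^2\le\kappa\,\mathrm m(Z)$ proves (6).

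For (7), write $Z=uv^\top$ with $u,v\ge0$. Then $\|u\|_1\|v\|_1=\mathrm m(Z)$ and $\|u\|_\infty\|v\|_\infty\le2g$. Expanding (4) gives
$$\langle F,Z\rangle^2\le K_0^2\,\mathrm m(Z)\big(2gq^2+4gq\Lambda T+\Lambda^2\mathrm m(Z)\big).$$
The claim follows since $q\le\Lambda T$. ∎

### C. Size of Certificates

We can now bound all certificates for the random system at once.

**Theorem 2 (Random systems).** *Let $q\ge3$, $J\ge1$ and $T=\lfloor J/(4\delta)\rfloor\ge12$. With probability at least $1-11/T$, the system $\Sigma(q,J,\delta)$ belongs to $\mathcal S(2qJ,\delta)$ and has the following property. For all $g\ge1$ and integers $\kappa\ge1$ with*
$$g\kappa\le\frac{c_0\sqrt q}{\log^{3/2}T\,\log^2q},\tag{8}$$
*every certificate for $\mathcal C_g$ with block size at most $\kappa$ has size*
$$N\ge\frac{c_0T}{g\sqrt{q\log T}}.\tag{9}$$
*If in addition $\kappa=1$ and $q\le T$, then*
$$N\ge\frac{c_0T}{g^2\log^2T\,\log^2q}.\tag{10}$$

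*Proof.* Work on the event of Lemma 2, and decompose $S^+$ and $S^-$ by Lemma 3. Their entries are at most $2g$, so the same holds for every block. Over both decompositions, the masses $\mathrm m(Z)$ sum to $\mathrm m(S^++S^-)=2gT^2$, and the squared orders sum to at most $2N$.

Since $S^+-S^-=2Y$, Lemma 2 and (6) give
$$\frac{qT^2}{4\gamma}\le\sum_Z|\langle F,Z\rangle|\le2K_0\kappa\Lambda gT^2+4K_0NgqT.$$
If $c_0\le1/(48K_0)$, then (8) makes the first term on the right at most $qT^2/(8\gamma)$. Therefore $N\ge T/(32K_0g\gamma)$.

When $\kappa=1$ and $q\le T$, use (7) instead. There are at most $2N$ blocks, so $\sum_Z\sqrt{\mathrm m(Z)}\le\sqrt{4NgT^2}$. After absorbing the same first term, we get
$$\frac{qT^2}{8\gamma}\le K_0g\sqrt{24q\Lambda NT^3},\qquad\text{that is,}\qquad N\ge\frac{qT}{1536K_0^2g^2\gamma^2\Lambda}.$$
Substituting $\gamma$ and $\Lambda$, and taking $c_0$ small, proves (9) and (10). ∎

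For the worst case, we use just enough frequencies to satisfy (8) and spend the remaining states on making $J$ large.

**Theorem 3 (Worst case).** *Let $n\ge3$ and $\kappa\ge1$ be integers, and let $g\ge1$. Put $\ell=\log(n/\delta)$ and $\ell_1=\log(3g\kappa\ell)$. Suppose that*
$$n\ge Kg^2\kappa^2\ell^3\ell_1^4.\tag{11}$$
*Then there is a system in $\mathcal S(n,\delta)$ for which every certificate for $\mathcal C_g$ with block size at most $\kappa$ has size at least*
$$\frac{c\,n}{\delta\,g^4\kappa^3\,\ell^5\ell_1^6}.\tag{12}$$

*Proof.* Let $X=g^2\kappa^2\ell^3\ell_1^4\ge1$ and $q=\lceil K_1X\rceil\le2K_1X$, where $K_1\ge3$ is chosen below. Take $K=4K_1$, so that $n\ge2q$. Put $J=\lfloor n/(2q)\rfloor\ge n/(4q)$ and $T=\lfloor J/(4\delta)\rfloor$.

If $T<12$, then $n/\delta<192q\le384K_1X$. In this case (12) is at most one for small $c$, and there is nothing to prove.

Otherwise, $n/(32q\delta)\le T\le n/\delta$, so $\log T\le\ell$. Also $\log X\le7\ell_1$, which gives $\log q\le(7+\log(2K_1))\ell_1$. Hence
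$$\frac{\sqrt q}{\log^{3/2}T\,\log^2q}\ge\frac{\sqrt{K_1}}{(7+\log(2K_1))^2}\,g\kappa,$$
and (8) holds once $K_1$ is a large constant. The event of Theorem 2 has positive probability. Any system in that event belongs to $\mathcal S(n,\delta)$, and (9) gives
$$N\ge\frac{c_0n}{32\,\delta\,g\,q^{3/2}\ell^{1/2}}.$$
Substituting $q\le2K_1X$ proves (12). ∎

Thus, for fixed $g$ and $\kappa$ and under (11), the worst-case saving over plain induction is at most a factor $O(\ell^5\ell_1^6)$. This remains true if the verifier is handed the best invariant for free.

**Remark 1.** A condition like (11) is necessary. By Proposition 2, for $g\ge2$ a lower bound of $\delta^{-\Omega(1)}$ requires $n=\Omega(\log(1/\delta))$. A lower bound superlinear in $n$ requires $n>g^2/4$.

## V. Examples

We apply the bounds to two familiar verification tasks.

### A. A Bank of Lightly Damped Oscillators

Take $J=1$, so that $n=2q$ and
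$$y(t)=\frac{(1-\delta)^t}{\gamma}\sum_{j=1}^q\cos(\theta_jt+\phi_j).$$
Assume $\delta\le1/48$ and $3\le q\le T=\lfloor1/(4\delta)\rfloor$. With probability $1-O(\delta)$, the smallest LP certificate has the following size.

| Bound to be certified | Size |
|---|---|
| $1\le g\le c_0\sqrt q/(\log^{3/2}T\log^2q)$ | $\Omega\big(\delta^{-1}/(g\log T\log q)^2\big)$ |
| $g\ge1$ | $O(\delta^{-1}\log q)$ |
| $g\ge\sqrt{q/\log T}$ | $O(q\log(1/\delta))$, attained by an invariant |

The first row is (10). For the second, list the first $\lceil\delta^{-1}\log q\rceil$ states as singletons. Add the box in which every real coordinate has modulus at most $1/q$. It contains all later states and is $(\sqrt2/\gamma)$-safe.

For the third row, use [8] to obtain a polygon $\Pi$ between the unit disc and its dilation by $1+\delta$. The product $\Pi^q$ contains $x_0$, and it is invariant because $(1-\delta)(1+\delta)\le1$. On this product, $|y|\le2q/\gamma\le\sqrt{q/\log T}$.

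Throughout the first row the size is $\Omega(1/(q\delta))$. For $q=\lceil\log^{10}T\rceil$, for instance, it drops from $\delta^{-1+o(1)}$ to polylogarithmic as $g$ crosses a window of relative width $O(\log T\log^2q)$.

### B. Step Responses from Rest

The nonzero initial state can be exchanged for an assumption on the input. Given a system from Theorem 3, take
$$\mathcal X_0=\{0\},\qquad B=(A-I)x_0,\qquad D=Cx_0$$
in (1). Assume $d(t+1)=d(t)$ and $|d(t)|\le1$, which is bounded and extendable. Then $x(t)+x_0d=A^tx_0d$ and $y(t)=CA^tx_0d$.

Consider any invariant set of pairs $(x,d)$ that proves $|y|\le g$. Its slice at $d=1$, translated by $x_0$, is a certificate of no larger size. So (12) also applies to bounding the step response of a system at rest.

### C. Discussion

The results concern the size of certificates in the sense of Definition 3. They do not bound the running time of arbitrary algorithms. The hard systems are random, and their difficulty comes from a transient. We make no claim for systems at rest whose input is only assumed to be bounded.

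The powers of $g$, $\kappa$ and $\ell$ in (12) are not claimed to be optimal. Condition (8) also restricts the block size to less than $\sqrt n$, so general semidefinite programs are not covered.

## VI. Conclusions

We compared the induction of [1] with all proofs by finite unions of projected polyhedra. For constant conservatism, and order at least a fixed power of $\log(n/\delta)$, the worst-case size of such a proof on $\mathcal S(n,\delta)$ is $n/\delta$ up to a polylogarithmic factor. Plain induction attains this size, and second-order cone constraints do not change the conclusion. Whether semidefinite programs with large blocks can do substantially better remains open.

## Appendix

It remains to prove (5). This is the upper restricted isometry estimate of [16]–[18], in the form we need. The proof uses Maurey's sampling method at each dyadic scale, as in [17], [18].

**Lemma 5.** *Let $q\ge3$ and $T\ge12$, and let $\theta_1,\dots,\theta_q$ be independent and uniform. Then (5) holds with probability at least $1-1/T$.*

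*Proof.* Let $\mu$ be the uniform probability measure on the circle, and let $\nu(E)=\#\{j:\theta_j\in E\}$. For $r=1,\dots,\lceil\frac12\log_2q\rceil$, put
$$\eta_r=2^{-r},\qquad m_r=\lceil64\eta_r^{-2}\log(8q)\rceil.$$
For a tuple $\mathbf s\in\{0,\dots,T-1\}^{m_r}$, define
$$p_{\mathbf s}(\theta)=\frac1{m_r}\sum_le^{\mathrm is_l\theta},\qquad E_{\mathbf s}=\{\theta:|p_{\mathbf s}(\theta)|\ge\eta_r/2\}.$$

For any fixed measurable set $E$, we have $\mathbb Ee^{\nu(E)}\le e^{2q\mu(E)}$. By Markov's inequality, the bound
$$\nu(E_{\mathbf s})\le2q\mu(E_{\mathbf s})+2m_r\log T\tag{13}$$
fails with probability at most $T^{-2m_r}$. There are $T^{m_r}$ tuples at scale $r$, and $\sum_rT^{-m_r}\le1/T$. So with probability at least $1-1/T$, (13) holds for all scales and tuples. Fix such frequencies.

Let $u$ be a probability vector, fix $r$, and draw the entries of $\mathbf s$ independently from $u$. Put
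$$D_{\mathbf s}=\{\theta:|p_{\mathbf s}(\theta)-\hat u(\theta)|>\eta_r/4\}.$$
Apply Hoeffding's inequality to the real and imaginary parts. Each fixed $\theta$ belongs to $D_{\mathbf s}$ with probability at most $4e^{-m_r\eta_r^2/64}\le1/(2q)$. Hence some tuple satisfies $\nu(D_{\mathbf s})+q\mu(D_{\mathbf s})\le1$. Moreover,
$$\{|\hat u|\ge\eta_r\}\subseteq E_{\mathbf s}\cup D_{\mathbf s},\qquad E_{\mathbf s}\subseteq\{|\hat u|\ge\eta_r/4\}\cup D_{\mathbf s}.$$
Applying (13) to this tuple gives
$$\nu\{|\hat u|\ge\eta_r\}\le2q\,\mu\{|\hat u|\ge\eta_r/4\}+2+2m_r\log T.\tag{14}$$

For $0\le z\le1$, we have
$$z^2\le\frac1q+4\sum_r\eta_r^2\,\mathbf 1[z\ge\eta_r],\qquad\sum_r\eta_r^2\,\mathbf 1[z\ge\eta_r/4]\le\frac{64}3z^2.$$
Use these with $z=|\hat u(\theta)|$. By (14) and the identity $\int|\hat u|^2d\mu=\|u\|_2^2$,
$$\sum_j|\hat u(\theta_j)|^2\le171q\|u\|_2^2+1+8\sum_r\eta_r^2(1+m_r\log T).$$
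There are $O(\log q)$ scales, and $\eta_r^2m_r=O(\log q)$ at each of them. The last two terms are therefore $O(\Lambda)$.

By homogeneity, (5) follows for all $u\ge0$. Splitting a general $u$ into its positive and negative parts at most doubles the constant. ∎
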